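# Differentially Private PCA with Active Clipping: Optimal Error for Every Leverage Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of the top-$k$ right singular subspace of a matrix whose rows belong to individuals. Le, Nguyen, Ene and Nguyen solve this problem with a clipped, preconditioned power iteration, and they analyze it at a radius so large that no row is clipped. We ask what becomes of the fixed point of the iteration when rows are clipped, and whether clipping them pays.

We show that, if the preconditioner is built from the clipped rows, the fixed point solves a convex program and is a Lipschitz function of the clipping radii. Releasing it gives a polynomial-time $(\epsilon,\delta)$-differentially private algorithm. Its error depends on an interpolation norm of the row lengths of $U_k$ instead of their maximum. We prove a lower bound that matches up to an absolute constant for every prescribed sequence of row lengths in a natural range.

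## 1 Introduction

Let $A=U\Sigma V^\top\in\mathbb R^{n\times d}$ have rows $a_i^\top$ of length at most $1$. Principal component analysis (PCA) asks for the span of the top $k$ right singular vectors $V_k$. Under row-level differential privacy, the output must hide the replacement of any one row. Dwork et al. (2014) achieve subspace error $\widetilde O(\sqrt d/(\epsilon\Delta_k))$, where $\Delta_k=\sigma_k^2-\sigma_{k+1}^2$.

Smaller error is possible when the coherence $\|U\|_\infty=\max_{i,j}|U_{ij}|$ is small. Le et al. (2026) prove this for every $k$ by iterating
$$Z=\sum_i a_i\,\mathrm{Clip}_R(a_i^\top XB)+\text{noise},\qquad B\approx(X^\top A^\top AX)^{-1/2},\tag{1}$$
where the next $X$ is an orthonormal basis of the range of $Z$. Clipping provides privacy. Their utility proof takes $R=\widetilde\Theta(\sqrt k\|U\|_\infty)$ and shows that, with high probability, no row is ever clipped. The most coherent row therefore sets the noise level.

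This suggests a question. *Where does the fixed point of (1) move when $R$ falls below the coherence, and is the saving in noise worth the move?* We bound the displacement and show that the resulting trade-off is the best available to any private algorithm.

### 1.1 Our contributions

The **leverage profile** of $A$ is the vector $\ell=\ell(A)$ with entries $\ell_i=\|e_i^\top U_k\|_2$. For $m,\Delta>0$, define
$$\|\ell\|_{m,\Delta}=\max\big\{\langle z,\ell\rangle:\ \|z\|_\infty\le1,\ \|z\|_2^2\le\Delta,\ \|z\|_1\le m\big\}.\tag{2}$$
The error of $\widehat X\in\mathbb R^{d\times k}$ with orthonormal columns is $\mathrm{err}(\widehat X)=\|(I-\widehat X\widehat X^\top)V_k\|_2$.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$. For a sufficiently large absolute constant $C_0$, put*
$$\tau=\frac{C_0}{\epsilon}\log\frac{\lceil\log_2n\rceil}{\beta\delta},\qquad m=\frac{\sqrt{d\log(1/\delta)}}{\epsilon}+\tau .$$
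*There is a polynomial-time $(\epsilon,\delta)$-differentially private algorithm, with inputs $A,k,\epsilon,\delta,\beta$ only, with the following guarantee. If $\Delta_k\ge2\tau$, then with probability at least $1-\beta$,*
$$\mathrm{err}(\widehat X)=O\Big(\frac{\sigma_k}{\Delta_k}\,\|\ell\|_{m,\Delta_k}\Big).$$

For a vector $\bar\ell$, let $\mathcal A(\bar\ell,\lambda,\Delta)$ be the set of $n\times d$ matrices with rows of length at most $1$ such that
$$\lambda\le\sigma_k^2\le2\lambda,\qquad \Delta/2\le\Delta_k\le2\Delta,\qquad \ell_i(A)\le\bar\ell_i\ \text{ for all } i.$$

**Theorem 2.** *There are absolute constants $C,c>0$ for which the following holds. Let $k\le d/2$ and $\epsilon\in(0,1]$, and suppose that*
$$2\log n\le\log\tfrac1\delta\le\tfrac dC,\qquad \tfrac C\epsilon\log\tfrac1\delta\le\Delta\le\lambda,\qquad n\ge Cd\big(\lambda-\Delta+\tfrac1\epsilon\big).$$
*Let $\bar\ell$ be any vector with $C\sqrt{(k+\log n)/n}\le\bar\ell_i\le\lambda^{-1/2}$ for all $i$, and put $m_0=\sqrt{d\log(1/\delta)}/\epsilon$. For every $(\epsilon,\delta)$-differentially private algorithm there is an input in $\mathcal A(\bar\ell,\lambda,\Delta)$ on which, with probability at least $9/10$,*
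$$\mathrm{err}(\widehat X)\ge c\min\Big\{1,\ \frac{\sqrt\lambda}{\Delta}\|\bar\ell\|_{m_0,\Delta}\Big\}.$$

Under these hypotheses and for constant $\beta$, we have $m=\Theta(m_0)$. The two theorems then determine the minimax error up to an absolute constant, including its dependence on $\delta$.

The range allowed for $\bar\ell_i$ is natural. Every matrix has $\ell_i\le1/\sigma_k$, and the root mean square of its profile is $\sqrt{k/n}$.

**Table 1.** Rank-$k$ guarantees under row-level privacy.

| Algorithm | Error | Condition |
|---|---|---|
| Dwork et al. (2014) | $\widetilde O\big(\frac{\sqrt d}{\epsilon\Delta_k}\big)$ | $\Delta_k=\widetilde\Omega\big(\frac{\sqrt d}{\epsilon}\big)$ |
| Le et al. (2026) | $\widetilde O\big(\frac{\sqrt{dk}\,\sigma_k\lVert U\rVert_\infty+1}{\epsilon\Delta_k}\big)$ | $\Delta_k=\widetilde\Omega\big(\frac{\sqrt d}{\epsilon}+(\frac{\sigma_k\sqrt k}{\epsilon})^{2/3}+(\frac{k\sigma_k^2\lVert U\rVert_\infty}{\epsilon})^{2/3}\big)$ |
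| Theorem 1 | $O\big(\frac{\sigma_k}{\Delta_k}\lVert\ell\rVert_{m,\Delta_k}\big)$ | $\Delta_k=\widetilde\Omega\big(\frac1\epsilon\big)$ |

### 1.2 Comparison with prior works

**Comparison with bounds based on the maximum.** We have
$$\|\ell\|_{m,\Delta_k}\le m\|\ell\|_\infty\le m\min\{1/\sigma_k,\ \sqrt k\|U\|_\infty\}.$$
Theorem 1 therefore implies both earlier rows of Table 1.

When $\Delta_k\ge m$, the Euclidean constraint in (2) is redundant, and the norm is the sum of the $m$ largest entries of $\ell$, up to rounding $m$. The largest row length is thus replaced by the average of the $m$ largest. Below the scale $\Delta_k\approx\sqrt d/\epsilon$, where the earlier guarantees stop, the Euclidean constraint can reduce the error further.

**Comparison on heavy-tailed profiles.** For $p\ge2$, Hölder's inequality gives
$$\|\ell\|_{m,\Delta}\le m^{1-2/p}\min\{m,\Delta\}^{1/p}\|\ell\|_p .$$
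For example, let $k=1$ and $\sigma_1^2\asymp\Delta_1\asymp n/d$, and suppose that the numbers $\sqrt n\,\ell_i$ have bounded third moment. Our error is $\widetilde O((d/(\epsilon n))^{1/3})$, so $\widetilde O(d/\epsilon)$ rows suffice for small constant error. In contrast, $\|\ell\|_\infty$ can be of order $n^{-1/6}$, and the bound based on the maximum is then vacuous up to $n\approx d^{3/2}$.

**Comparison for $k=1$.** Nguyen et al. (2026) give a bound in terms of $\|\ell\|_\infty$ that also exploits $\operatorname{tr}A^\top A\le n$. Ours is at least as good, up to logarithms, when $n=\Omega(d\sigma_1^2)$ or $\Delta_1=\Omega(\sigma_1^2)$. Otherwise theirs can be smaller on flat profiles. That regime lies outside Theorem 2, and we do not exploit decay of the trailing spectrum.

**Comparison of lower bounds.** The lower bound of Le et al. treats matrices with $\|U\|_\infty^2=\Theta(1/n)$ and allows larger $\delta$. Theorem 2 treats arbitrary profiles in the stated range and includes the factor $\sqrt{\log(1/\delta)}$.

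### 1.3 Our approach and techniques

**Preconditioner.** Clipping multiplies the contribution of row $i$ by a weight $w_i\le1$. The noiseless update (1) is therefore a power step for $M_w=\sum_iw_ia_ia_i^\top$. We make one change and use $B=(X^\top M_wX)^{-1/2}$. This agrees with (1) when nothing is clipped.

**A convex program.** With this change, the weights of the relevant fixed point minimize
$$\sum_{j\le k}\log\lambda_j(M_w)+R^2\sum_i(1/w_i-1),$$
which is convex in $\log w$. We compute the fixed point from this program and add noise once. We do not analyze the trajectory of the noisy iteration.

**One radius per row.** Give row $i$ its own radius $r_i$. Our main lemma shows that the fixed subspace is $O(\sigma_k/\Delta_k)$-Lipschitz in $r$ with respect to $\|\cdot\|_1$, with no dependence on $k$ or $\sigma_1$. Deleting a row amounts to lowering its radius to zero, so the sensitivity is $O(\sigma_kR/\Delta_k)$.

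**Bias.** Split the part of $\ell$ above $R/2$ as $x+y$. A volume argument charges $\sqrt{\Delta_k}\|x\|_2$ for the first part, and the Lipschitz lemma charges $\|y\|_1$ for the second. The noise costs $mR$. These three terms form the dual expression for (2).

**Lower bound.** We plant a secret direction in row $i$ with strength proportional to $z_i$. The three constraints in (2) respectively keep the rows bounded, preserve the eigengap, and prevent a private algorithm from finding the direction.

## 2 Preliminaries

**Notation.** Throughout, $1\le k<d\le n$. We write $\lambda_j=\sigma_j^2$ and $\kappa=\Delta_k/\lambda_k$. For a symmetric matrix $K$, $\lambda_j(K)$ is its $j$th largest eigenvalue. For $w\in[0,1]^n$, let $W=\mathrm{diag}(w)$ and $M_w=A^\top WA$, so that $\lambda_j(M_w)\le\lambda_j$. Inequalities and positive parts of vectors are entrywise.

**Clipping.** $\mathrm{Clip}_r$ is the Euclidean projection onto the ball of radius $r\ge0$. It satisfies
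$$\|\mathrm{Clip}_r(u)-\mathrm{Clip}_r(v)\|_2^2\le\langle\mathrm{Clip}_r(u)-\mathrm{Clip}_r(v),u-v\rangle,\qquad \|\mathrm{Clip}_r(u)-\mathrm{Clip}_{r'}(u)\|_2\le|r-r'|.\tag{3}$$

**The objective.** Given a floor $L>0$ and radii $r\in[0,\infty)^n$, define
$$\Phi(w)=\sum_{j\le k}\log\max\{\lambda_j(M_w),L\},\qquad \pi_r(w)=\sum_{i:\,r_i>0}r_i^2\Big(\frac1{w_i}-1\Big)\in[0,\infty].$$
The **deficit** of $r$ is
$$\mathcal D(r)=\max_{w\in[0,1]^n}\Big\{\Phi(\mathbf 1)-\Phi(w)-\tfrac14\pi_r(w)\Big\}.$$
It is nonnegative and nonincreasing in $r$. We call $r$ **admissible** if $\Delta_k>0$, $L\le\frac23\lambda_k$ and $\mathcal D(r)\le\kappa/20$. A scalar radius $R$ stands for $R\mathbf 1$.

**Differential privacy.** Two inputs are neighbors if they differ in one row. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbors $A,A'$ and all measurable $\mathcal O$.

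## 3 Our Algorithm

Let $J=\lceil\log_2n\rceil$ and $R_j=2^{-j}$ for $0\le j\le J$. Let $P_j$ be the top-$k$ eigenprojector of $M_w$, where $w$ minimizes $\Phi+\pi_{R_j}$. Ties are broken by a fixed rule.

We use the AboveThreshold mechanism, which scans a list of queries until one appears to exceed a threshold. It returns the number of queries passed before it stops.

> **Algorithm 1: Private clipped fixed point**
>
> 1. Add independent $\mathrm{Lap}(12/\epsilon)$ noise to $\lambda_k$ and $\Delta_k$ to get $\widehat\lambda$ and $\widehat\Delta$. If either is below $\tau$, return a fixed subspace. Otherwise set $L=\widehat\lambda/2$ and $\chi=20\widehat\lambda^{1/2}/\widehat\Delta$.
> 2. Run AboveThreshold on $L\mathcal D(R_j)$ for $j=1,\dots,J$, with threshold $\widehat\Delta/100$, sensitivity $3$ and budget $\epsilon/4$. Call the result $j_1$.
> 3. Run AboveThreshold on
> $$q_j=\max_{0\le i\le j}\frac{\|P_j-P_i\|_2}{\chi R_i},\qquad j=1,\dots,j_1,$$
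> with threshold $3m$, sensitivity $4$ and budget $\epsilon/4$. Call the result $j_2$.
> 4. Let $\nu=8\chi R_{j_2}\sqrt{2\log(4/\delta)}/\epsilon$ and $G\sim\mathcal N(0,1)^{d\times d}$. Return the top $k$ eigenvectors of $P_{j_2}+\nu(G+G^\top)/2$.

**Privacy analysis.** Steps 1 and 2 certify that the radii in use are admissible for the input and for its neighbors. The Lipschitz lemma then supplies the sensitivities needed in Steps 3 and 4. See Appendix B.2.

**Utility analysis.** Appendix B.3 bounds the bias at each radius. Step 3 is a private form of the method of Lepski (1990): it lowers the radius for as long as the answer stays consistent with those at larger radii. Appendix C shows that this balances bias and noise, and bounds the running time. Appendix D proves Theorem 2.

## 4 Related work

**Beyond-worst-case bounds.** Hardt and Roth (2013), Hardt and Price (2014), and d'Orsi and Novikov (2025) give coherence-dependent bounds under other notions of adjacency. The last of these also perturbs a projector after privately estimating its stability. Tsfadia (2024) treats nearly low-rank inputs. Yun and Dudeja (2025) compute the asymptotic privacy loss of the exponential mechanism on a given dataset.

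**Clipping and bounded influence.** Balancing clipping bias against noise is well understood for sums (Amin et al., 2019; Huang et al., 2021) and for covariance matrices (Dong et al., 2022). The quantile $\sqrt d/\epsilon$ already appears in Huang et al. In our problem the clipped quantity depends on the subspace being estimated. Testing stability and then releasing a robust estimator goes back to Dwork and Lei (2009). Brown et al. (2023) obtain private estimators by stably downweighting rows of high leverage.

**Reweighting rows.** Our fixed-point equation is a rank-$k$ relative of M-estimators of scatter (Maronna, 1976), Lewis weights (Cohen and Peng, 2015) and coherence-reducing reweighting (Cohen et al., 2015). Convexity of the log-determinant in logarithmic weights appears in Barthe (1998). Volume arguments like ours are standard for rank-revealing factorizations (Gu and Eisenstat, 1996).

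**Statistical private PCA.** Liu et al. (2022) handle heavy-tailed distributions with an exponential-time method. Recent algorithms for i.i.d. data include those of Düngler and Sanyal (2026) and Ene and Nguyen (2026). Our guarantees concern a fixed matrix.

**Lower bounds.** Our proof is a weighted tracing argument in the style of Bun et al. (2014) and Dwork et al. (2015). Grouping rows to gain $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman (2016).

## References

- Amin, Kulesza, Muñoz, Vassilvitskii (2019). Bounding user contributions: a bias-variance trade-off in differential privacy. ICML.
- Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. Invent. Math.
- Brown, Hopkins, Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
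- Cohen, Lee, Musco, Musco, Peng, Sidford (2015). Uniform sampling for matrix approximation. ITCS.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. STOC.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- Dong, Liang, Yi (2022). Differentially private covariance revisited. NeurIPS.
- d'Orsi, Novikov (2025). Tight differentially private PCA via matrix coherence. arXiv:2510.26679.
- Düngler, Sanyal (2026). Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.
- Dwork, Lei (2009). Differential privacy and robust statistics. STOC.
- Dwork, Roth (2014). The Algorithmic Foundations of Differential Privacy.
- Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. FOCS.
- Dwork, Talwar, Thakurta, Zhang (2014). Analyze Gauss. STOC.
- Ene, Nguyen (2026). Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614.
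- Gu, Eisenstat (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput.
- Hardt, Price (2014). The noisy power method. NeurIPS.
- Hardt, Roth (2013). Beyond worst-case analysis in private singular vector computation. STOC.
- Huang, Liang, Yi (2021). Instance-optimal mean estimation under differential privacy. NeurIPS.
- Le, Nguyen, Ene, Nguyen (2026). Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691.
- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl.
- Liu, Kong, Oh (2022). Differential privacy and robust statistics in high dimensions. COLT.
- Maronna (1976). Robust M-estimators of multivariate location and scatter. Ann. Statist.
- Nguyen, Ene, Nguyen (2026). Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.
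- Steinke, Ullman (2016). Between pure and approximate differential privacy. J. Privacy and Confidentiality.
- Tsfadia (2024). On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- Yun, Dudeja (2025). High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.

## Appendix A. Main Tools

**Privacy tools.** We use the Laplace mechanism, composition, and the following facts (Dwork and Roth, 2014). For a given pair of neighbors, the first two need the sensitivity bound only on that pair.

- Adding Gaussian noise of standard deviation $s\sqrt{2\log(2/\delta)}/\epsilon$ to a query of Euclidean sensitivity $s$ is $(\epsilon,\delta)$-DP for $\epsilon<1$.
- AboveThreshold with budget $\epsilon$, run on at most $J$ queries of sensitivity $s$, is $\epsilon$-DP. With probability $1-\beta$, all of its comparisons are correct up to an additive $O(s\log(2J/\beta)/\epsilon)$.
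- If $A,A'$ differ in at most $g$ rows, every $(\epsilon,\delta)$-DP algorithm satisfies $\Pr[\mathcal M(A)\in\mathcal O]\le e^{g\epsilon}(\Pr[\mathcal M(A')\in\mathcal O]+g\delta)$.

We choose $C_0$ so that $\tau\ge10^4$, and so that in each of Steps 1–3 the noise error exceeds $\tau/1000$ with probability at most $\min\{\beta,\delta\}/4$.

**Gaussian concentration.** A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Spectral analysis tools.** By the Weyl and Davis–Kahan inequalities, if a symmetric matrix is within $t$ of a rank-$k$ projector in spectral norm, then its top-$k$ eigenprojector is within $2t$ of that projector. We also need a stable form of the maximum-volume inequality.

**Lemma 3.** *Let $K\succeq0$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and let $Y$ have $j$ columns. Then*
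$$\det(Y^\top KY)\le\mu_1\cdots\mu_j\det(Y^\top Y).$$
*If $\mu_j>\mu_{j+1}$ and $Y$ has rank $j$, the right side may be multiplied by $\exp(-(1-\mu_{j+1}/\mu_j)\|\sin\Theta\|_F^2)$. Here $\Theta$ lists the principal angles between $\mathrm{range}(Y)$ and the top-$j$ eigenspace of $K$.*

*Proof.* We may assume that $K$ is diagonal, $Y^\top Y=I$ and $\mu_j>0$. Put $t=\mu_{j+1}/\mu_j$, and let $Q$ project onto the coordinates after the first $j$. Applying the Cauchy–Binet formula twice gives
$$\frac{\det(Y^\top KY)}{\mu_1\cdots\mu_j}\le\sum_{|S|=j}\det(Y_S)^2\,t^{|S\setminus[j]|}=\det\big(I-(1-t)Y^\top QY\big)\le e^{-(1-t)\|QY\|_F^2}.\qquad\square$$

## Appendix B. Algorithm Analysis

### B.1 The clipped fixed point

For $Z\in\mathbb R^{d\times k}$ of rank $k$, write $Z^\circ=Z(Z^\top Z)^{-1}$. We call $Z$ an **$r$-fixed point** if
$$Z=\sum_ia_i\,\mathrm{Clip}_{r_i}(a_i^\top Z^\circ).\tag{4}$$
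Its weights are $w_i=\min\{1,r_i/\|a_i^\top Z^\circ\|_2\}$ when $r_i>0$, and $w_i=0$ when $r_i=0$. If $Z$ is a fixed point, so is $ZO$ for every orthogonal $O$.

Equation (4) says that $M_wZ^\circ=Z^\circ(Z^\top Z)$. Hence $\mathrm{range}(Z)$ is invariant under $M_w$, with eigenvalues $\sigma_j(Z)^2$. With $B=(Z^\top Z)^{-1/2}$ and $X=ZB$, equation (4) is the noiseless update (1) with $B=(X^\top M_wX)^{-1/2}$.

A fixed point is **principal** if $\sigma_k(Z)^2>\lambda_{k+1}(M_w)$. This notion depends only on the rows of positive radius.

Call $Y\in\mathbb R^{n\times k}$ feasible if its rows satisfy $\|y_i\|_2\le r_i$, and put
$$F(Y)=\log\det(Y^\top AA^\top Y)-\|Y\|_F^2+k.$$

**Lemma 4 (duality and uniqueness).** *If $Y$ is feasible and $\pi_r(w)<\infty$, then*
$$F(Y)\le\sum_{j\le k}\log\lambda_j(M_w)+\pi_r(w).\tag{5}$$
*Any two principal $r$-fixed points differ by a right orthogonal factor.*

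*Proof.* If $w_i=0$, then $r_i=0$ and $y_i=0$. So we can write $Y=W^{1/2}\widetilde Y$, with those rows of $\widetilde Y$ equal to zero. Feasibility gives $\|\widetilde Y\|_F^2\le\|Y\|_F^2+\pi_r(w)$.

Apply Lemma 3 to $\widetilde Y$ and $K_w=W^{1/2}AA^\top W^{1/2}$, which has the same nonzero eigenvalues as $M_w$. Together with $\log\det(\widetilde Y^\top\widetilde Y)\le\|\widetilde Y\|_F^2-k$, this proves (5). If $\lambda_k(M_w)>\lambda_{k+1}(M_w)$, equality forces $\widetilde Y$ to be an orthonormal basis of the top-$k$ eigenspace of $K_w$.

Now let $Z$ be principal with weights $w$, and put $Y=WAZ^\circ$. Then $Y$ is feasible and $Z=A^\top Y$. The matrix $\widetilde Y=W^{1/2}AZ^\circ$ has Gram matrix $Z^{\circ\top}Z=I$, and it spans the top-$k$ eigenspace of $K_w$. Also $\|y_i\|_2=r_i$ whenever $w_i<1$. Thus (5) is an equality, and $Y$ maximizes $F$ among feasible matrices.

A second principal fixed point $Z'=A^\top Y'$ gives another maximizer, so (5) is also an equality for the pair $(Y',w)$. The equality case gives $Y'=YO$ for an orthogonal $O$, and hence $Z'=ZO$. $\square$

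When a principal $r$-fixed point exists, let $P(r)$ denote the projector onto its range.

**Lemma 5 (existence).** *Let $r$ be admissible and put $\gamma=\frac43\mathcal D(r)\le\kappa/15$. A principal $r$-fixed point $Z$ exists, and:*

1. $e^{-\gamma}\lambda_k\le\sigma_k(Z)^2\le\sigma_1(Z)^2\le\lambda_1$;
2. $\|(I-P(r))A^\top\|_2^2\le e^\gamma\lambda_{k+1}$;
3. $\|(I-P(r))V_k\|_F^2\le\gamma/\kappa$.

*If all radii are positive, $P(r)$ is the top-$k$ eigenprojector of $M_w$ for every minimizer $w$ of $\Phi+\pi_r$.*

*Proof.* The objective is lower semicontinuous on $[0,1]^n$, so it has a minimizer $w$. By monotonicity of $\Phi$, we may take $w_i=0$ whenever $r_i=0$.

Put $\Gamma=\Phi(\mathbf 1)-\Phi(w)$. Minimality gives $\pi_r(w)\le\Gamma$, and the definition of the deficit gives $\Gamma-\pi_r(w)/4\le\mathcal D(r)$. Hence $\Gamma\le\gamma$.

Each of the $k$ terms of $\Gamma$ is nonnegative, and $e^{-\gamma}\lambda_k>\max\{L,\lambda_{k+1}\}$. It follows that
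$$\lambda_k(M_w)\ge e^{-\gamma}\lambda_k>\max\{L,\lambda_{k+1}(M_w)\}.$$
In particular, $\Phi$ is smooth near $w$.

Let $X$ hold the top $k$ eigenvectors of $M_w$, and put $Z=X(X^\top M_wX)^{1/2}$. Then $\partial\Phi/\partial w_i=\|a_i^\top Z^\circ\|_2^2$. For $r_i>0$, first-order optimality says that $w_i\|a_i^\top Z^\circ\|_2\le r_i$, with equality if $w_i<1$. Therefore $w_ia_i^\top Z^\circ=\mathrm{Clip}_{r_i}(a_i^\top Z^\circ)$ for all $i$. Since $M_wZ^\circ=Z$, the matrix $Z$ is a principal fixed point, and it satisfies item 1.

For item 2, put $Y=WAZ^\circ$. We have
$$Z=A^\top Y,\qquad Y^\top Y\preceq Z^{\circ\top}M_wZ^\circ=I,\qquad \det(Z^\top Z)\ge e^{-\gamma}\lambda_1\cdots\lambda_k.$$
Let $u\in\mathbb R^n$ be a unit vector. Lemma 3 for $AA^\top$ and $[Y\ u]$ gives
$$\det(Z^\top Z)\,\|(I-P(r))A^\top u\|_2^2\le\lambda_1\cdots\lambda_{k+1},$$
which proves item 2.

For item 3, note that $\det(X^\top A^\top AX)\ge\det(X^\top M_wX)\ge e^{-\gamma}\lambda_1\cdots\lambda_k$, and apply the second part of Lemma 3. $\square$

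**Lemma 6 (Lipschitz dependence on the radii).** *If $r$ is admissible and $r'\ge r$, then*
$$\|P(r)-P(r')\|_F\le15\,\frac{\sigma_k}{\Delta_k}\,\|r-r'\|_1.$$

*Proof.* Every point of the segment from $r$ to $r'$ is admissible. A pointwise Lipschitz bound on an interval implies the same global bound. It therefore suffices to fix an admissible $r$ and prove the inequality for all admissible $r'$ sufficiently close to it. Asymptotic notation in this proof refers to $r'\to r$, with $A$ and $r$ fixed.

*Choice of basis.* Fix a principal $r$-fixed point $Z$, and write $P=P(r)$. By the polar decomposition, we can choose a principal $r'$-fixed point $Z'$ for which $Z^{\circ\top}Z'$ is symmetric positive semidefinite.

We claim that $Z'\to Z$. By Lemma 5(1), the matrices $Z'$ lie in a compact set on which $\sigma_k(Z')^2\ge e^{-\kappa/15}\lambda_k>\lambda_{k+1}$. Every limit point thus solves (4) and is principal. By Lemma 4 it equals $ZO$ with $O$ orthogonal, and our choice of basis forces $O=I$.

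Write
$$Z'-Z=Z\Omega+N,\qquad \Omega=Z^{\circ\top}Z'-I=\Omega^\top,\qquad N=(I-P)Z'.$$
Let $S=Z^\top Z$. Differentiating $Z\mapsto Z(Z^\top Z)^{-1}$ gives
$$Z'^\circ-Z^\circ=NS^{-1}-Z^\circ\Omega+O(\|Z'-Z\|_F^2).\tag{6}$$
Put $s=\sigma_k(Z)$ and
$$x=\|N\|_F/s,\qquad\omega=\|\Omega\|_F,\qquad h=\|r-r'\|_1/s.$$

*Two inequalities.* Let $D\in\mathbb R^{n\times k}$ have rows $\mathrm{Clip}_{r_i}(a_i^\top Z'^\circ)-\mathrm{Clip}_{r_i}(a_i^\top Z^\circ)$. Subtracting the two fixed-point equations and using the second part of (3), we get
$$A^\top D=Z\Omega+N-\Xi,\qquad\|\Xi\|_F\le sh.\tag{7}$$
We have $Z^\top Z^\circ=I$, $N^\top Z=0$ and $\|Z^\circ\|_2=1/s$. The first part of (3), together with (6) and (7), therefore yields
$$\|D\|_F^2\le\langle A^\top D,\ Z'^\circ-Z^\circ\rangle\le x^2-\omega^2+hx+h\omega+o(x^2+\omega^2).\tag{8}$$

Next, multiply (7) by $I-P$ and apply items 1 and 2 of Lemma 5:
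$$x^2-2hx\le\frac{\|N-(I-P)\Xi\|_F^2}{s^2}\le e^{2\kappa/15}(1-\kappa)\|D\|_F^2\le\Big(1-\frac\kappa2\Big)\|D\|_F^2.\tag{9}$$

*Conclusion.* Combine (8) and (9), using $h\omega\le(h^2+\omega^2)/2$:
$$\frac\kappa2x^2+\frac14\omega^2\le3hx+\frac{h^2}2+o(x^2+\omega^2).$$
For $r'$ near $r$, this implies $\kappa x^2/3\le3hx+h^2/2$, and hence $x\le10h/\kappa$. Finally,
$$\|P-P(r')\|_F\le\frac{\sqrt2\,\|N\|_F}{\sigma_k(Z')}\le\frac{10\sqrt2\,e^{1/30}}{\kappa\sigma_k}\|r-r'\|_1\le15\frac{\sigma_k}{\Delta_k}\|r-r'\|_1.\qquad\square$$

### B.2 Privacy Analysis

**Lemma 7.** *Let $A,A'$ differ in row $i$, and fix $L$. Let $r^-$ be $R\mathbf 1$ with its $i$th entry set to zero. Then*
$$|\mathcal D_A(R)-\mathcal D_{A'}(R)|\le2/L,\qquad\mathcal D_A(r^-)\le\mathcal D_A(R)+1/L.$$
*Suppose also that, for both matrices, $r^-$ is admissible and $19\sigma_k/\Delta_k\le\chi$. Then $\|P_A(R)-P_{A'}(R)\|_F\le1.6\chi R$.*

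*Proof.* Adding a row of weight at most $1$ decreases no eigenvalue and raises their sum by at most $1$. It therefore raises $\Phi$ by an amount in $[0,1/L]$. Comparing $A$ and $A'$ with the matrix that omits row $i$ proves the first inequality.

For the second, take the maximizing $w$ for $r^-$ and reset $w_i=1$. This raises $\Phi$ by at most $1/L$, and row $i$ incurs no penalty.

Row $i$ does not appear in the fixed-point equation for $r^-$, so $P_A(r^-)=P_{A'}(r^-)$ by Lemma 4. Applying Lemma 6 to each matrix bounds the distance by $\frac{30}{19}\chi R\le1.6\chi R$. $\square$

**Lemma 8.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* By Weyl's inequality, the pair $(\lambda_k,\Delta_k)$ has $\ell_1$-sensitivity at most $3$. By Lemma 7, the queries in Step 2 have sensitivity at most $2$. The transcript of Steps 1 and 2 is therefore $(\epsilon/2)$-DP.

Fix neighbors $A,A'$. Call this transcript *safe* if the algorithm has already returned, or if on the input $A$,
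$$|\widehat\lambda-\lambda_k|,\ |\widehat\Delta-\Delta_k|\le\frac{\tau}{1000},\qquad L\mathcal D(R_{j_1})\le\frac{\widehat\Delta}{100}+\frac\tau{1000}.$$
Under $A$, the transcript is safe with probability at least $1-\delta/2$. For the case $j_1=0$, note that accurate estimates that pass Step 1 imply $\ell_i\le1/\sigma_k\le1/2$. Lemma 9 below then gives $\mathcal D(R_0)=0$.

Consider a safe transcript on which the algorithm continues. The estimates are within $1\%$ of the true values for both $A$ and $A'$. Thus, for both matrices,
$$L\le\tfrac23\lambda_k,\qquad19\,\sigma_k/\Delta_k\le\chi\le21\,\sigma_k/\Delta_k.\tag{10}$$
For $R=R_j$ with $j\le j_1$, Lemma 7 and monotonicity give $L\mathcal D(r^-)\le\widehat\Delta/80$ for both matrices. So $r^-$ is admissible for both, and $P_j$ changes by at most $2\chi R_j$ in Frobenius norm. Consequently each $q_j$ changes by at most $4$.

The matrix $(G+G^\top)/2$ is standard Gaussian on the space of symmetric matrices. Given a safe transcript, Steps 3 and 4 are therefore $(\epsilon/2,\delta/2)$-indistinguishable on $A$ and $A'$.

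Let $f$ be the probability of an output event $\mathcal O$ under $A'$, conditional on the transcript. Then
$$\Pr_A[\mathcal O]\le\frac\delta2+\mathbb E_A\Big[e^{\epsilon/2}f+\frac\delta2\Big]\le e^\epsilon\Pr_{A'}[\mathcal O]+\delta.\qquad\square$$

### B.3 Utility Analysis

In this subsection, $\Delta_k>0$ and $L\le\frac23\lambda_k$.

**Lemma 9.** *If $\|(\ell-r/2)_+\|_2\le1/2$, then $\mathcal D(r)\le3\|(\ell-r/2)_+\|_2^2$.*

*Proof.* Clip row $i$ of $U_k$ to radius $r_i/2$, and call the result $Y=U_k-E$. Then $\|E\|_F=\|(\ell-r/2)_+\|_2$.

Each row of $E$ is a nonnegative multiple of the corresponding row of $U_k$. Hence $T=U_k^\top E$ is symmetric positive semidefinite, and $\|T\|_F\le\|E\|_F\le1/2$. We have
$$Y^\top AA^\top Y\succeq(I-T)\Sigma_k^2(I-T),\qquad\|Y\|_F^2=k-2\operatorname{tr}T+\|E\|_F^2.$$
Since $\log(1-t)\ge-t-t^2$ on $[0,1/2]$, the terms in $\operatorname{tr}T$ cancel, and $F(Y)\ge\Phi(\mathbf 1)-3\|E\|_F^2$.

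Inequality (5) at radii $r/2$ gives $F(Y)\le\Phi(w)+\pi_r(w)/4$ for every $w$. The two bounds together prove the lemma. $\square$

**Lemma 10 (bias).** *Suppose $(\ell-R/2)_+\le x+y$, where $x,y\ge0$ and $\|x+y\|_2^2\le\kappa/60$. Then $R$ is admissible, and*
$$\|P(R)-V_kV_k^\top\|_2\le\frac{\sigma_k}{\Delta_k}\Big(2\sqrt{\Delta_k}\,\|x\|_2+30\|y\|_1\Big).$$

*Proof.* Admissibility follows from Lemma 9. Put $r=R\mathbf 1+2y$. Then $(\ell-r/2)_+\le x$, so $\mathcal D(r)\le3\|x\|_2^2$. Lemma 5(3) and Lemma 6 give
$$\|P(r)-V_kV_k^\top\|_2\le\frac{2\|x\|_2}{\sqrt\kappa},\qquad\|P(R)-P(r)\|_2\le30\frac{\sigma_k}{\Delta_k}\|y\|_1.$$
Add the two bounds. $\square$

## Appendix C. Private selection of the clipping radius

### C.1 Utility guarantee from the search

We now prove the error bound in Theorem 1. Put
$$\mathcal N=\|\ell\|_{m,\Delta_k},\qquad\mathcal E=\sigma_k\mathcal N/\Delta_k.$$
The error never exceeds $1$, so we may assume $\mathcal E\le1/2000$.

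With probability at least $1-\beta$, the noise errors in Steps 1–3 are at most $\tau/1000$ and $\|G\|_2\le2\sqrt d+\sqrt{2\log(4/\beta)}$. We work on this event. Since $\lambda_k\ge\Delta_k\ge2\tau$, the algorithm continues past Step 1, and (10) holds.

**A good radius.** The support function of the intersection in (2) is the infimal convolution of the three dual norms. Hence $\ell=u+x+y$ with
$$m\|u\|_\infty+\sqrt{\Delta_k}\|x\|_2+\|y\|_1=\mathcal N.$$
Taking absolute values and shrinking entries, we may assume $u,x,y\ge0$. Then $y\le\ell\le1/\sigma_k$, and
$$\|x\|_2^2\le\mathcal N^2/\Delta_k=\kappa\mathcal E^2,\qquad\|y\|_2^2\le\mathcal N/\sigma_k=\kappa\mathcal E.$$
It follows that $\|x+y\|_2^2\le4\kappa\mathcal E$.

Let $R_\star$ be the smallest power of two that is at least $2\mathcal N/m$. For $R\ge R_\star$ we have $(\ell-R/2)_+\le x+y$.

This radius is on the grid. Indeed, $2\mathcal N/m\le2\|\ell\|_\infty\le1$ gives $R_\star\le1$. Also $1\le\|\ell\|_2\le\sqrt nR_\star/2+1/2$ gives $R_\star\ge n^{-1/2}$. Write $R_\star=R_{j_\star}$.

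**The search reaches it.** For $j\le j_\star$, Lemma 9 gives $\mathcal D(R_j)\le12\kappa\mathcal E$, so $L\mathcal D(R_j)\le\widehat\Delta/200$. Hence $j_1\ge j_\star$.

For the same $j$, Lemma 10 gives $\|P_j-V_kV_k^\top\|_2\le30\mathcal E$. By (10), $q_j\le60\mathcal E/(\chi R_\star)\le2m$. Hence $j_2\ge j_\star$.

**Going further does no harm.** If $j_2>j_\star$, then query $j_2$ was passed, so $q_{j_2}\le4m$. In all cases,
$$\|P_{j_2}-P_{j_\star}\|_2\le4m\chi R_\star=O(\mathcal E).$$
The noise in Step 4 has norm $O(m\chi R_{j_2})=O(\mathcal E)$. The perturbed matrix is therefore within $O(\mathcal E)$ of $V_kV_k^\top$, and so is its top-$k$ eigenprojector. $\square$

### C.2 Overall runtime

We have
$$\Phi(w)=\max_{0\le j\le k}\ \max_{X^\top X=I_j}\big\{\log\det(X^\top M_wX)+(k-j)\log L\big\}.$$
By Cauchy–Binet, each determinant is a polynomial in $w$ with nonnegative coefficients. So $\Phi$ is convex in $\log w$, as is $\pi_R$.

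In the algorithm, $L\ge1$ and $R\ge1/(2n)$. The minimizers of $\Phi+\pi_R$ and of $\Phi+\pi_R/4$ have $\pi_R(w)\le4k\log n$, and hence $w_i\ge1/\mathrm{poly}(n)$. An eigendecomposition gives values and subgradients. The ellipsoid method therefore solves both programs to additive accuracy $\eta$ in time $\mathrm{poly}(n,\log(1/\eta))$.

It remains to check that an approximate solution suffices. Let $R$ be admissible, let $w^*$ be a minimizer, and let $X$ be an orthonormal basis for $P(R)$. The function
$$w\mapsto\log\det(X^\top M_wX)+\pi_R(w)$$
is convex in $\log w$. At $w^*$ it has the same value and gradient as $\Phi+\pi_R$, so it is also minimized there. Every $\eta$-optimal $w$ therefore satisfies $\log\det(X^\top M_wX)\ge\Phi(w)-\eta$.

For $\eta\le\kappa/20$, the argument of Lemma 5 shows that $M_w$ has relative gap at least $\kappa/2$. By Lemma 3, its top-$k$ eigenprojector is within $2\sqrt{\eta/\kappa}$ of $P(R)$ in Frobenius norm.

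On safe transcripts that continue past Step 1, both $\kappa$ and $\chi R$ are at least $1/\mathrm{poly}(n)$. A choice $\eta=1/\mathrm{poly}(n)$ thus fits within the slack in the preceding estimates. With Lemma 8, this completes the proof of Theorem 1. $\square$

## Appendix D. Lower bound

We prove Theorem 2. Write $\Lambda=\log(1/\delta)$ and $d'=d-k$. We first fix a small absolute constant $\eta>0$, and then take $C$ large in terms of $\eta$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither.

Order the rows so that $\bar\ell$ is nonincreasing. Let $p$ be $\bar\ell$, scaled down if necessary, so that with $\mathcal N=\|p\|_{m_0,\Delta}$,
$$\mathcal E:=\frac{\sqrt\lambda\,\mathcal N}{\Delta}=\min\Big\{1,\frac{\sqrt\lambda}\Delta\|\bar\ell\|_{m_0,\Delta}\Big\}.$$

**Groups and strengths.** Put
$$g=\Big\lceil\frac{\Lambda}{10\epsilon}\Big\rceil,\qquad z_0=\min\Big\{1,\frac\Delta{m_0}\Big\},\qquad T=\Big\lceil\frac{m_0}{gz_0}\Big\rceil,\qquad N=gT.$$
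The hypotheses imply
$$g\le\min\Big\{\frac\Lambda{5\epsilon},m_0,\Delta\Big\},\qquad N\le\frac{2m_0}{z_0}\le\frac{2d}\epsilon\le\frac n3,\qquad T\le2d,\qquad\frac{\sqrt\Lambda}{z_0}\le\eta^2\sqrt d.\tag{11}$$

Divide the first $N$ indices into $T$ consecutive groups of size $g$. Let $\bar b_t$ be the sum of $p$ over group $t$. Take a nonnegative, nonincreasing maximizer $\zeta$ in (2) for $p$, and put $z_t=\max\{z_0,\zeta_{(t-1)g+1}\}$ for $1\le t\le T$.

Comparing the first entry of each group with the preceding group gives
$$g\sum_tz_t\le4m_0,\qquad g\sum_tz_t^2\le4\Delta.\tag{12}$$
Hence $\sum_tz_t\bar b_t\le4\mathcal N$.

This sum is at least $\sum_{i\le N}\zeta_ip_i$. It is also at least $z_0Np_N\ge m_0p_N\ge\sum_{i>N}\zeta_ip_i$. So it is at least $\mathcal N/2$.

Keep an index $i$ in group $t$ if
$$p_i\ge\frac{z_t\mathcal N+\bar b_t}{32\Delta}.\tag{13}$$
Let $I$ be the set of kept indices, and let $b_t$ be the sum of $p$ over the kept indices of group $t$. By (12), the discarded indices contribute at most $(4\Delta+4g)\mathcal N/(32\Delta)\le\mathcal N/4$. Thus
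$$Q:=\sum_tz_tb_t\in[\mathcal N/4,\ 4\mathcal N].$$

We also need the bounds
$$\|b\|_2\le2\mathcal N,\qquad\lambda\|p_I\|_2^2\le4\Delta.\tag{14}$$
To prove them, let $z'$ be supported on $I$, with $\|z'\|_\infty\le1$ and $\|z'\|_2^2\le\Delta$. Then $\|z'\|_1\le\min\{N,\sqrt{N\Delta}\}\le2m_0$, so $\langle z',p\rangle\le2\mathcal N$.

- For the first bound, take $z'_i=b_t/\|b\|_2$ on the kept indices of group $t$.
- For the second, we may assume $\lambda\|p_I\|_2^2>\Delta$. Take $z'=\sqrt\Delta\,p_I/\|p_I\|_2$, and use $p_i\le\lambda^{-1/2}$ and $\mathcal N\le\Delta/\sqrt\lambda$.

**The matrix.** Call the last $d'$ coordinates the *tail*. Let $\theta,\gamma_1,\dots,\gamma_T$ be independent standard Gaussian vectors in the tail, and put $\xi_t=\eta z_t\theta+\gamma_t$. For $i\in I$ in group $t$, set
$$a_i=\eta\big(\sqrt\lambda\,p_i\,e_k+\xi_t/\sqrt{d'}\big).$$

After the first $N$ positions, add deterministic rows. Use $\lfloor n/(3k)\rfloor$ equal multiples of each of $e_1,\dots,e_k$, and $\lfloor n/(3d')\rfloor$ equal multiples of each tail basis vector. Scale them so that their Gram matrix is
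$$\mathrm{diag}\big(2\lambda I_{k-1},\ \lambda,\ (\lambda-\Delta)I_{d'}\big).$$
All other rows are zero. The deterministic rows have length at most $1$, because $n\ge Cd(\lambda-\Delta)$ and the bounds on $\bar\ell$ imply $n\ge C^2k\lambda$.

Put $s=\sum_tb_t\xi_t=\eta Q\theta+\sum_tb_t\gamma_t$. With probability at least $0.99$,
$$\|\theta\|_2\le2\sqrt{d'},\qquad\|[\gamma_1\cdots\gamma_T]\|_2\le4\sqrt{d'},\qquad\frac12\le\frac{\|s\|_2}{\sqrt{d'(\eta^2Q^2+\|b\|_2^2)}}\le2.\tag{15}$$
On this event, every row has length at most $1$. By (12) and (14), the matrix $H=\sum_{i\in I}a_ia_i^\top$ has norm $O(\eta^2\Delta)$.

On the span of $e_k$ and the tail,
$$A^\top A=(\lambda-\Delta)I+\Delta e_ke_k^\top+H.$$
So $\sigma_k^2$ and $\Delta_k$ lie in the required ranges. The top subspace is spanned by $e_1,\dots,e_{k-1}$ and a unit vector $v\propto e_k+x$, with $x$ in the tail. The tail part of the eigenvector equation reads
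$$x=(\mu I-H_{\rm tail})^{-1}\,\eta^2\sqrt{\lambda/d'}\;s,\qquad\Delta\le\mu\le\Delta+\|H\|_2.$$
Consequently $x$ makes an angle $O(\eta^2)$ with $s$, and
$$\Omega(\eta^3\mathcal E)\le\|x\|_2\le O(\eta^2\mathcal E).\tag{16}$$

**The leverage profile.** A deterministic row along $e_1,\dots,e_k$ has $\ell_i^2\le6k/n$. The direction of $x$ is uniformly distributed, so with high probability $\|x\|_\infty^2=O(\log n/d')$. Every deterministic tail row then has $\ell_i^2=O(\log n/n)$. All of these rows satisfy $\ell_i\le\bar\ell_i$.

Now consider group $t$. Let $v^{(t)}$ be the analogue of $v$ with this group deleted. It is independent of $\gamma_t$. On the event (15), its tail has length $O(\mathcal E)$, because $\|s-b_t\xi_t\|_2=O(\mathcal N\sqrt{d'})$. With high probability, simultaneously for all $t$,
$$\rho_t:=\frac{|\langle\xi_t,v^{(t)}\rangle|}{\sqrt{d'}}=O\Big(\big(z_t+\sqrt{\Lambda/d}\big)\mathcal E\Big)=O(z_t\mathcal E),$$
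where the last step uses (11).

As an approximate eigenvector of $A^\top A$, the vector $v^{(t)}$ has residual at most $\sqrt\lambda\,b_t+g\rho_t$. The Davis–Kahan inequality gives
$$\|v-v^{(t)}\|_2=O\big((\sqrt\lambda\,b_t+g\rho_t)/\Delta\big).$$
Using $g\le\Delta$ and (13), every kept index $i$ of group $t$ satisfies
$$\frac{|\langle\xi_t,v\rangle|}{\sqrt{d'}}=O\Big(\sqrt\lambda\;\frac{z_t\mathcal N+b_t}\Delta\Big)=O(\sqrt\lambda\,p_i).$$
Therefore $\ell_i=|a_i^\top v|/\sigma_k=O(\eta p_i)\le\bar\ell_i$. We conclude that, with probability at least $0.98$, the event (15) holds and $A\in\mathcal A(\bar\ell,\lambda,\Delta)$.

**Privacy and subspace error.** Run any $(\epsilon,\delta)$-DP algorithm on $A$, after replacing any row longer than $1$ by zero. Let $\widehat u$ be the normalized tail of $\widehat X\widehat X^\top e_k$. If that tail vanishes, let $\widehat u$ be a fixed unit tail vector.

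Replacing $\gamma_t$ by an independent copy changes at most $g$ rows and makes the output independent of $\gamma_t$. Apply group privacy conditionally on all the Gaussian vectors, and then average:
$$\Pr\big[|\langle\widehat u,\gamma_t\rangle|>2\sqrt\Lambda\big]\le e^{\Lambda/5}\big(2e^{-2\Lambda}+g\delta\big)\le3g\delta^{4/5}.$$
The sum of these probabilities over $t$ is at most $n\delta^{4/5}\le n^{-3/5}$.

The Gaussian vector $\theta_0=\theta-\eta\sum_tz_t\gamma_t$ is uncorrelated with every $\xi_t$, so it is independent of $\widehat u$. Hence, except with probability $2e^{-2\Lambda}$,
$$|\langle\widehat u,\theta_0\rangle|\le2\sqrt\Lambda\Big(1+\eta\sum_tz_t\Big).$$
By (12), $\sum_tz_t\le40\sqrt{d/\Lambda}$. On these events we therefore have $|\langle\widehat u,\theta\rangle|=O(\eta\sqrt d)$. Since $\sum_tb_t\le Q/z_0$, the last bound in (11) gives
$$|\langle\widehat u,s\rangle|\le\eta Q|\langle\widehat u,\theta\rangle|+2\sqrt\Lambda\,Q/z_0=O(\eta^2Q\sqrt d)=O(\eta)\|s\|_2,$$
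where the final step uses (15).

For small $\eta$, it follows that $\widehat u$ makes an angle of at least $\pi/3$ with $x$. The tail of $V_kV_k^\top e_k$ is $x/(1+\|x\|_2^2)$. By (16),
$$\mathrm{err}(\widehat X)=\|\widehat X\widehat X^\top-V_kV_k^\top\|_2\ge\|x\|_2/4=\Omega(\eta^3\mathcal E).$$

With probability at least $0.95$ over the matrix and the algorithm, the matrix lies in $\mathcal A(\bar\ell,\lambda,\Delta)$ and this error bound holds. Averaging gives a single matrix in the class on which it holds with probability at least $9/10$. $\square$
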